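# Latent Substitutes Predict Every Dynamic Treatment Regime under Nonlinear Response Feedback, Provided Assignment Has Finite Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing a sequence of treatments requires predictions for treatment paths that the data almost never contain. One remedy is to fit a model in which a static latent variable makes the responses conditionally Markov. We show that a good fit to the observed panel then transfers to all dynamic treatment regimes at once.

Consider two such models with $K$ latent types and transition densities bounded above and below. If they are within $\varepsilon$ in total variation under a finite-memory assignment rule with one-step overlap, then they are within $CK\varepsilon^{\theta}$ under every history-dependent regime. The constants depend neither on the horizon, nor on $K$, nor on the observation space, which may be continuous. The dynamics may be nonlinear, type-specific and different in every period. No separation, rank or identifiability condition is needed, and continuous latent variables are covered.

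Likelihood fitting therefore has sample complexity polynomial in both the horizon and $K$. The finite memory of the assignment rule is essential: a history-dependent rule with constant overlap can force $\exp(K^{\Omega(1)})$ samples.

## 1 Introduction

A *dynamic treatment regime* chooses each treatment from what has been seen so far. For example, a physician adjusts a dose while learning how a patient responds, and a retailer adapts its offers to a customer's past purchases. When individuals differ in persistent, unrecorded ways, a good regime uses the entire history, because the history is the only evidence about the individual's type. Evaluating such a regime from longitudinal data raises three difficulties:

1. *Rare paths*: the chance that an observed individual follows the regime is exponentially small in the horizon $T$.
2. *Response feedback*: past responses and treatments affect later responses, in a way that depends on the type.
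3. *Non-identifiability*: very different latent models can produce the same data.

**Existing Approaches.** El Bouchattaoui et al. (2025) model persistent heterogeneity by unobserved static *adjustment variables*, which affect responses but not treatment assignment. Their Causal Dynamic Variational Autoencoder learns a latent *substitute* given which the responses follow a conditional Markov model of order $p$, written CMM($p$). Their guarantees concern the current treatment only. They leave open the extension to dynamic regimes and generalization bounds for treatment sequences.

**Our Focus.** Under sequential ignorability, the law of every regime is identified (Robins, 1986). The issue is stability. Importance weighting can inflate a fitting error by a factor exponential in $T$. General bounds for mixtures of Markov decision processes replace this by a factor exponential in the number of types (Kwon et al., 2024). We ask whether the conditional Markov property removes both exponentials, even when the substitute bears no resemblance to the true latent variable.

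**Our Approach.** We never recover the latent variable. We construct a family of linear transformations of the observed law, indexed by complex parameters. At some parameter values the transformation is an ordinary simulation, so it cannot enlarge the fitting error. At another value it returns the law of the regime. A martingale bound, uniform in $T$, lets us continue analytically from the former to the latter.

**Contributions.**

1. We prove a horizon-free transfer inequality for all dynamic regimes, on arbitrary observation spaces (§4.1).
2. We derive a generalization bound for likelihood and variational fitting that is polynomial in the horizon and the number of types (§4.2).
3. We prove that assignment rules with unbounded memory make the problem exponentially hard in a power of the number of types (§4.3).
4. We show that the finite Markov order cannot be replaced by exponentially fading memory (§5).

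## 2 Related Work

**Substitutes and Panel Mixtures.** Learned substitutes originate in the deconfounder (Wang and Blei, 2019). Hatt and Feuerriegel (2024) used a conditional Markov model for the treatments, and El Bouchattaoui et al. (2025) used one for the responses. Econometric results identify mixtures of Markov models under rank or injectivity conditions (Kasahara and Shimotsu, 2009; Hu and Shum, 2012). We impose no such conditions.

**Off-Policy Evaluation.** Without structure, evaluation is exponentially hard in the horizon (Kallus and Uehara, 2020). Hu and Wager (2023) obtain polynomial rates for long-run mean rewards of memoryless policies under mixing. We control the law of the whole trajectory under regimes with unbounded memory.

Zhang and Jiang (2025) evaluate history-dependent policies under belief-coverage and revealing conditions. These require the hidden states to be linearly distinguishable, which arbitrary mixtures are not. Jajoo (2026) and Luo et al. (2026) prove hardness under history-dependent logging, using a hidden state that the logger overwrites. In our lower bound the hidden variable never changes.

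**Latent Markov Decision Processes.** With finitely many types and states, our model is a latent MDP. Kwon et al. (2021) prove a lower bound exponential in $K$, using deterministic transitions. Kwon et al. (2024) obtain an upper bound exponential in $K$, using active exploration. Chen et al. (2024) obtain efficient learning when the types are separated and the horizon is long enough. We show that a constant amount of noise suffices for polynomial dependence on $K$, with passive data and no separation.

**Techniques.** Complex-analytic extrapolation comes from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017), where the mixture components are fixed strings. Lemma 9 is an elementary form of the stability of positive operators under complex perturbation (Ruelle, 1979; Rugh, 2010). Our parameter $\zeta$ discounts old importance corrections, in the spirit of Hu and Wager's partial-history weights.

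## 3 Problem Definition

In period $t=1,\dots,T$, an individual receives a **treatment** $W_t$ from a finite set $\mathcal W$. We then record an **observation** $V_t=(Y_t,\mathbf X_{t+1})$, consisting of the response and the next covariates. It lies in a standard Borel space $\mathcal V$ with a reference probability measure $\rho$. Write $\mathbf H_t=(W_{<t},V_{<t})$ for the history and $\mathbf L_t=(W_{t-p:t-1},V_{t-p:t-1})$ for its last $p\ge1$ periods. Variables with index $t\le0$ are fixed.

**Assumption 1 (Noisy CMM($p$)).** A model $M$ consists of a law $\mu$ for a static latent variable $U$, and jointly measurable densities $f_{u,t}$ with respect to $\rho$. Given $U=u$, $\mathbf H_t$ and $W_t$, the observation $V_t$ has density $f_{u,t}(\cdot\mid\mathbf L_t,W_t)$, where $\gamma\le f_{u,t}\le1/\gamma$.

**Assumption 2 (Finite-Memory Assignment).** In the data, $W_t$ has law $e_t(\cdot\mid\mathbf L_t)$ given $(U,\mathbf H_t)$, where $e_t\ge\delta>0$.

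Assumption 1 covers dynamic logit and probit models with bounded index. It also covers nonlinear autoregressions with bounded mean and logistic, Laplace or Student noise, and Gaussian decoders with bounded mean truncated to a compact interval. The propensities $e_t$ need not be known.

A **regime** $\pi$ is any sequence of conditional laws $\pi_t(\cdot\mid\mathbf H_t)$. The resulting trajectory law $P_M^\pi$ has density
$$G_M\prod_{t}\pi_t(W_t\mid\mathbf H_t),\qquad G_M=\int\prod_{t}f_{u,t}(V_t\mid\mathbf L_t,W_t)\,\mu(du).$$
The observational law is $P_M^e$.

We define the **effective number of types** as
$$K(M)=\inf\Big(\sum_j\sqrt{\mu(\mathcal U_j)}\Big)^2 .$$
The infimum runs over countable measurable partitions of the latent space into *cells* $\mathcal U_j$, within each of which $\max_t\|f_{u,t}-f_{u',t}\|_\infty\le T^{-4}$.

A model with $K$ types has $K(M)\le K$. If $\mu$ is a fixed Gaussian mixture on $\mathbb R^{d}$ and $f_{u,t}$ is uniformly Lipschitz in $u$, a partition into cubes gives $K(M)=O(T^{4d})$.

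**Remark.** Baseline and exogenous covariates of any dimension may enter $\mu$, $f$, $e$ and $\pi$. One applies Theorem 1 conditionally on them and then uses Jensen's inequality. Unlike El Bouchattaoui et al. (2025), we also bound the lag of past treatments. Proposition 4 shows that this is necessary.

> **Inference Problem.** Let $M$ be the true model and $M'$ a fitted one, possibly on a different latent space. If $P_{M'}^e$ is close to $P_M^e$, how close must $P_{M'}^\pi$ be to $P_M^\pi$?

## 4 Transfer Across Regimes

All proofs are in Appendix A.

### 4.1 When Does a Substitute Predict a Regime That Was Never Observed?

**Theorem 1 (Horizon-Free Transfer).** *There are $C<\infty$ and $\theta\in(0,1)$, depending only on $(\delta,\gamma,p)$, with the following property. Let $M,M'$ satisfy Assumption 1 with $K(M),K(M')\le K$, and let $e$ satisfy Assumption 2. Then*
$$\sup_\pi\ \mathrm{TV}\big(P_M^\pi,P_{M'}^\pi\big)\ \le\ C\,K\ \mathrm{TV}\big(P_M^e,P_{M'}^e\big)^{\theta}.$$

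> **Intuition.** Let $L$ be a one-period likelihood ratio between some type and a reference type. For complex $z$ close to $(0,1]$, one has $\mathbb E|1+z(L-1)|^{1/2}\le1$. Products of such factors therefore do not grow with $T$. With response feedback, however, these products cannot be obtained from the data. A transition can be used only when the observed individual is in the state that the regime requires. The chance of this depends on the type, and for continuous responses it is zero.

The proof overcomes this obstacle in three steps.

**Step 1: Probing States.** We extrapolate from the data to an artificial experiment. In it, a state is proposed independently of the type, and a flag reports whether the individual passed through that state.

**Step 2: Simulating the Regime.** A simulator runs $\pi$ on a reference type. At a rate $z$ it copies transitions from the artificial experiment, using the flags to re-establish contact. A parameter $\zeta$ controls how long it keeps correcting for the assignment rule.

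**Step 3: Analytic Continuation.** The simulator is a Markov kernel for small $z$ and $\zeta$, and it reproduces the regime exactly at $z=\zeta=1$. We bound its square-root moment on complex neighborhoods of a path joining these values.

### 4.2 Generalization Bound over Dynamic Regimes

We observe $n$ independent trajectories $\mathcal D_1,\dots,\mathcal D_n$ from $P^e_{M^*}$ and fit a model from a class $\mathcal M$. Let $J$ be the size of a family of functions $\bar G$ with $\int\bar G\prod_te_t\le1+1/n$, such that each $G_M$, $M\in\mathcal M$, lies below one of them.

**Corollary 2 (Generalization Bound).** *Let $M^*$ and all models in $\mathcal M$ satisfy the conditions of Theorem 1. Suppose that $\hat M\in\mathcal M$ and $\Delta\ge0$ satisfy*
$$\frac1n\sum_i\log G_{\hat M}(\mathcal D_i)\ge\frac1n\sum_i\log G_{M^*}(\mathcal D_i)-\Delta .$$
*Then, with probability at least $1-\alpha$,*
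$$\sup_\pi\mathrm{TV}\big(P^\pi_{\hat M},P^\pi_{M^*}\big)\le\varepsilon_n:=CK\Big(2\Delta+\frac{4+4\log(J/\alpha)}{n}\Big)^{\theta/2}.$$
*On the same event:*

1. *For any trajectory outcome in $[0,1]$, a regime that is optimal for $\hat M$ is $2\varepsilon_n$-optimal for $M^*$.*
2. *For binary treatments and $Y_t\in[0,1]$, the true and fitted conditional average treatment effects satisfy $\mathbb E^\pi_{M^*}|\tau_t(\mathbf H_t)-\hat\tau_t(\mathbf H_t)|\le4\varepsilon_n$ for all $t$ and $\pi$.*

If $M^*\in\mathcal M$, maximum likelihood has $\Delta=0$. For a maximizer of the unweighted evidence lower bound on $\log G_M$, one can take $\Delta$ to be the smallest average variational gap at $M^*$.

For $K$ types and a fixed finite $\mathcal V$, rounding all parameters upward gives $\log J=O(KT\log(nKT))$. Accuracy $\varepsilon$ for all regimes then requires only
$$n=\tilde O\big(TK\,(K/\varepsilon)^{2/\theta}\big)$$
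individuals. For continuous observations, the observation space enters only through $\log J$.

### 4.3 What If Assignment Remembers the Whole History?

The target regime may have unbounded memory, so one might expect that the assignment rule may too. This is false.

**Theorem 3 (Hardness under Unbounded Memory).** *There are a finite set $\mathcal W$ and a constant $\delta>0$ such that the following holds for every power of two $m\ge32$. There exist a horizon $T\le m^{15}$, two models $M,M'$ with at most $m^{47}$ types, an assignment rule $e_t(\cdot\mid\mathbf H_t)\ge\delta$, and a constant regime $\pi$ for which*
$$\mathrm{TV}(P^\pi_M,P^\pi_{M'})\ge m^{-45},\qquad \mathrm{TV}(P^e_M,P^e_{M'})\le2m^{-m}.$$
*Both models have binary responses and satisfy Assumption 1 with $p=1$ and $\gamma=1/2$.*

Inverse-polynomial accuracy thus requires $\Omega(m^m)=\exp(K^{\Omega(1)})$ individuals, even when $e$ and both candidate models are known. By Theorem 1, polynomially many individuals distinguish the same two models under every rule satisfying Assumption 2.

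> **Intuition.** The difference between the two models is encoded in a polynomial, of which only the terms of degree at least $m$ are visible. Each round moves information up by one degree. Auxiliary types read recent treatments as messages that modify this flow. A rule that knows the history can send the messages that nearly cancel it, with an error-correcting code protecting them from the randomness that overlap requires.

## 5 Discussion

**Ablation of the Assumptions.** The remaining features of Theorem 1 are also needed.

**Proposition 4 (Necessity).** *Take binary treatments and responses.*

1. *For $\delta,\gamma\le1/2$, any exponent valid in Theorem 1 satisfies $\theta\le8\delta^{p+1}$.*
2. *Replace the finite order by the requirement that changing lags $k$ and beyond changes $f_{u,t}$ by at most $2^{1-k}$. Then, for arbitrarily large $K$, there are models with at most $K$ types whose observational distance is at most $2^{1-K}$ and whose interventional distance is at least $e^{-5}$. Here $\delta=\gamma=1/2$.*
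3. *Without a bound on $K$, or without the lower bound on the densities, the observational distance can tend to $0$ while the interventional distance tends to $1$.*

El Bouchattaoui et al. (2025) rely on the fading memory of recurrent networks in place of a fixed order. By part 2, fading memory alone gives no polynomial guarantee for treatment sequences.

**Limitations.** The proof gives a very small $\theta$, and we do not determine the optimal exponent. The results are statistical and provide no efficient fitting or planning algorithm. Assumption 1 excludes untruncated Gaussian noise, and Assumption 2 excludes hidden confounding. The theorem does not recover $U$ or effects conditional on $U$.

**Conclusion.** Under noisy finite-order dynamics and finite-memory assignment, a substitute of moderate complexity that fits the observed panel predicts every dynamic regime, whether or not it resembles the true latent variable. Natural next questions are the sharp exponent and extensions to unbounded density ratios.

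## A Proofs

In A.1–A.5, $C$ and $c$ denote positive constants depending only on $(\delta,\gamma,p)$. The norm $\|\cdot\|$ is the total variation norm of a complex measure, or the induced operator norm. Kernels act on measures from the right.

### A.1 Setup and Three Lemmas

**Blocks.** Append dummy periods with $f\equiv1$ and uniform treatments until the horizon is a multiple of $2p$. Group the periods into blocks of length $p$. Blocks lie in $\mathcal S=(\mathcal W\times\mathcal V)^p$, which carries the probability measure $\lambda=(\mathrm{Unif}\otimes\rho)^{\otimes p}$. With $\kappa=(\delta\gamma)^p$, we have two facts.

- Given $u$, the observed blocks form a Markov chain with a fixed start and transition densities in $[\kappa,1/\kappa]$.
- Under $\pi$, after a block history $h$, the density of the next block $a$ is the observational density times $\omega(h,a)=\prod\pi_t/e_t\in[0,1/\kappa]$. This weight does not depend on $u$.

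Group the blocks into $N\le T$ consecutive pairs, called *rounds*. In a given round, $Q$ and $Q'$ denote the two observational transition densities of type $u$. Their composition $\bar Q=QQ'$ also lies in $[\kappa,1/\kappa]$. A subscript $0$ refers to a reference type $u_0$.

**Cells.** Let $\nu=\mu-\mu'$ on the disjoint union of the two latent spaces. Choose cells $\mathcal U_j$ with representatives $u_j$ and weights $w_j=|\nu|(\mathcal U_j)$ such that
$$1\le\Sigma:=\sum_j\sqrt{w_j}\le3\sqrt K.$$
Within a cell, transition densities differ by at most $CT^{-4}$. For any family of laws $P_u^\bullet$, write $\nu^\bullet=\int P_u^\bullet\,\nu(du)$.

**Lemma 5 (Square-Root Moment).** *There are $\eta_0,c_0>0$, depending only on $\kappa$, with the following property. Let $X$ be real with $\kappa^6\le1+X\le\kappa^{-6}$, and let $\xi$ be complex. If $\mathbb EX=\mathbb E\xi=0$ and $\mathbb E|\xi|^2\le\eta_0^2\,\mathbb EX^2$, then*
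$$\mathbb E|1+X+\xi|^{1/2}\le1-c_0\,\mathbb EX^2 .$$

*Proof.* Concavity of $t^{1/4}$ gives $|1+w|^{1/2}\le1+\frac12\operatorname{Re}w+\frac14|w|^2$. Apply this with $w=\xi/(1+X)$. Since $\mathbb E\xi=0$, the expectation is at most
$$\mathbb E(1+X)^{1/2}+\tfrac12\mathbb E\big[((1+X)^{-1/2}-1)\operatorname{Re}\xi\big]+\tfrac14\mathbb E\big[(1+X)^{-3/2}|\xi|^2\big].$$
The first term is at most $1-c\,\mathbb EX^2$. By Cauchy–Schwarz, the others total at most $C(\eta_0+\eta_0^2)\mathbb EX^2$. ∎

**Lemma 6 (Continuation).** *Let $\Omega\subset\mathbb C$ be bounded, open and convex. Let $I\subset\Omega$ be a nondegenerate closed segment, and let $z_*\in\Omega\setminus I$. There is $\vartheta\in(0,1)$ such that every random polynomial $F$ satisfies*
$$\mathbb E|F(z_*)|^{1/2}\le\Big(\sup_I\mathbb E|F|^{1/2}\Big)^{\vartheta}\Big(\sup_{\partial\Omega}\mathbb E|F|^{1/2}\Big)^{1-\vartheta}.$$

*Proof.* Let $\mathsf h$ be the harmonic measure of $\Omega\setminus I$ at $z_*$, and put $\vartheta=\mathsf h(I)\in(0,1)$. Subharmonicity gives $\log|F(z_*)|\le\int\log|F|\,d\mathsf h$ (Ransford, 1995, §4.3). Jensen's inequality on $I$ and on $\partial\Omega$ gives
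$$|F(z_*)|^{1/2}\le\Big(\frac1\vartheta\int_I|F|^{1/2}d\mathsf h\Big)^{\vartheta}\Big(\frac1{1-\vartheta}\int_{\partial\Omega}|F|^{1/2}d\mathsf h\Big)^{1-\vartheta}.$$
Take expectations and use Hölder's inequality. ∎

**Lemma 7 (Gluing).** *Let the laws $P_u^\bullet$ be mutually absolutely continuous, with $P_u^\bullet\le CP_{u_j}^\bullet$ for $u\in\mathcal U_j$. If $\int|d\nu^\bullet/dP_{u_0}^\bullet|^{1/2}dP^\bullet_{u_0}\le B$ for every $u_0$, then $\|\nu^\bullet\|\le C\Sigma B$.*

*Proof.* As densities, $|\nu^\bullet|\le\sum_jCw_jP_{u_j}^\bullet$. Hence
$$|\nu^\bullet|\le\sum_j\min\big(|\nu^\bullet|,Cw_jP^\bullet_{u_j}\big)\le\sum_j\big(Cw_jP^\bullet_{u_j}|\nu^\bullet|\big)^{1/2}.$$
Integrate. ∎

### A.2 The Probe Experiment

Fix $r=\kappa^3\min(1/2,\eta_0^2/8)$. Under the *probe law* $P_u^{\rm pr}$, round $i$ produces a triple $(\hat a_i,I_i,s_i)\in\mathcal S\times\{0,1\}\times\mathcal S$. Given the past, with $s_{i-1}=s$, its density at $(\hat a,I,s')$ is
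$$\begin{cases} r\,Q(s,\hat a)Q'(\hat a,s'), & I=1,\\ \bar Q(s,s')-r\,Q(s,\hat a)Q'(\hat a,s'), & I=0.\end{cases}\tag{1}$$
Both expressions are bounded below by a positive constant. Summing over $I$ shows that, given the past, $\hat a_i\sim\lambda$ is independent of $s_i\sim\bar Q(s,\cdot)$.

**Lemma 8.** *For an absolute constant $\vartheta_0>0$,*
$$\|\nu^{\rm pr}\|/\Sigma^2\le C\big(\|\nu^e\|/\Sigma^2\big)^{\vartheta_0/2}.$$

*Proof.* Fix $u_0$. Define the bridge density $\beta(a)=Q(s,a)Q'(a,s')/\bar Q(s,s')\in[\kappa^3,\kappa^{-3}]$, and let $\beta_0$ be that of $u_0$.

Transform an observed path round by round. If a round starts from $s$ and has blocks $(a,s')$, keep $s'$. Replace $a$ by $(\hat a,I)$, distributed according to
$$r\delta_a\ \text{ on }\{I=1\},\qquad\big(1-(1+z)r\beta_0\big)\lambda+zr\delta_a\ \text{ on }\{I=0\}.$$
This kernel has mass one and does not depend on $u$. It is nonnegative for $z\in[0,1]$.

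The image of $P_u^e$ has one-round density $\bar Q\,r\beta$ on $\{I=1\}$, and $\bar Q\,[1-r\beta_0+zr(\beta-\beta_0)]$ on $\{I=0\}$. At $z=-1$ this is (1).

Let $F_u(z)$ be the density of this image with respect to $P_{u_0}^{\rm pr}$. It is a product over rounds of factors $(\bar Q/\bar Q_0)(1+X+\xi)$, where
$$X=I\,\frac{\beta-\beta_0}{\beta_0}(\hat a),\qquad\xi=(1-I)\,\frac{zr(\beta-\beta_0)}{1-r\beta_0}(\hat a).$$
Under $P_{u_0}^{\rm pr}$, given the past and $s'$, both variables have mean zero. For $|z|\le2$,
$$\mathbb EX^2\ge r\kappa^3\!\int(\beta-\beta_0)^2d\lambda,\qquad\mathbb E|\xi|^2\le8r^2\!\int(\beta-\beta_0)^2d\lambda .$$
So Lemma 5 applies. Also $\mathbb E(\bar Q/\bar Q_0)^{1/2}\le1$. Each factor therefore has conditional square-root moment at most $1$.

Within a cell, the factors differ by at most $CT^{-4}$. Hence $\mathbb E\sup_{u\in\mathcal U_j}|F_u(z)|^{1/2}\le(1+CT^{-2})^N\le C$. By subadditivity of the square root, $F=\int F_u\,\nu(du)$ satisfies $\mathbb E|F(z)|^{1/2}\le C\Sigma$ for $|z|\le2$.

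For $z\in[0,1]$, data processing gives $\mathbb E|F(z)|\le\|\nu^e\|$. Apply Lemma 6 on the disc of radius $2$ with $z_*=-1$, and then Lemma 7. The domination required there holds with constant $(1+CT^{-4})^N$. ∎

### A.3 The Simulator

Fix $\pi$ and $u_0$, and let $R=P_{u_0}^\pi$. Consider a simulated history $h$ of complete rounds, with last block $x$. Under $R$, the next round $(a,b)$ has law
$$R_{12}(da,db)=R_1(a)\lambda(da)\,R_2(a,db),$$
where $R_1(a)=\omega(h,a)Q_0(x,a)\le\kappa^{-2}$ and $R_2(a,db)=\omega(h,a,b)Q_0'(a,b)\lambda(db)$.

Now fix a probe path, and let $(\hat a,I,s')$ be its triple in the current round. Define two probability measures on $(a,b)$:
$$R^{\hat a}=\delta_{\hat a}(da)R_2(a,db),\qquad\hat R=\tfrac{\kappa^2}2R_1(\hat a)\,R^{\hat a}+\big(1-\tfrac{\kappa^2}2R_1(\hat a)\big)R_{12}.$$
Define three weights, which are functions of $h$:
$$\omega_2=\omega(h,\hat a,s'),\qquad\chi_1=I\,\omega(h,\hat a)\,\omega_2/r,\qquad\chi_2=I\,R_1(\hat a).$$

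For $z,\zeta\in\mathbb C$, we build complex measures $\Lambda,\Gamma,\Phi$ on simulated histories. They start from $\Lambda=\Phi=1$ and $\Gamma=0$ on the empty history. For these measures and the quantities derived from them below, a prime denotes the value after one more round:
$$\begin{aligned}
\Lambda'&=z(\chi_1\Lambda+\chi_2\omega_2\Gamma)\otimes\delta_{(\hat a,s')},\\
\Gamma'&=\big(\zeta(\Lambda+\Gamma)+(1-\zeta)\Phi\big)\otimes\hat R-z\Lambda\otimes R_{12}-z\chi_2\Gamma\otimes R^{\hat a},\\
\Phi'&=\Lambda'+\Phi\otimes\hat R-z\chi_1\Lambda\otimes R_{12}-z\chi_2\omega_2\Gamma\otimes R^{\hat a}.
\end{aligned}\tag{2}$$
The output of the simulator is $\Phi$ after $N$ rounds. It has mass one and does not depend on $u$. The measure $\Lambda$ is carried by histories whose last block equals the current probe state.

**The simulator is a Markov kernel for small parameters.** Let $0\le\zeta\le1/2$ and $0\le z\le r\kappa^3/16$. We show by induction that $\Lambda,\Gamma\ge0$ and $\Lambda+\Gamma\le2\Phi$.

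We have $R_{12}\le2\hat R$, $\chi_2R^{\hat a}\le2\kappa^{-2}\hat R$ and $\chi_1\le\kappa^{-2}/r$. So in each of the last two lines of (2), the subtracted terms total at most
$$2z\kappa^{-3}r^{-1}(\Lambda+\Gamma)\otimes\hat R\le\tfrac14\Phi\otimes\hat R.$$
Hence $\Phi'-\Lambda'\ge\frac34\Phi\otimes\hat R$ and $0\le\Gamma'\le\frac32\Phi\otimes\hat R$. This closes the induction.

**Averaging over the probe path.** Let the probe path have law $P_u^{\rm pr}$, with current state $s_i$. Define a scalar $\ell(h)$ and measures $v(h,\cdot)$, $\phi(h,\cdot)$ by
$$\mathbb E[\Lambda(dh)]=\ell\,R(dh),\quad\mathbb E[\Gamma(dh);s_i\in ds]=v(ds)R(dh),\quad\mathbb E[\Phi(dh);s_i\in ds]=\phi(ds)R(dh).$$
Let $L_1=Q(x,a)/Q_0(x,a)$ and $L_2=Q'(a,b)/Q_0'(a,b)$. Both lie in $[\kappa^2,\kappa^{-2}]$.

By (1), starting from probe state $s$, we have
$$\begin{aligned}
\mathbb E[\hat R;\,s'\in\cdot\,]&=R_{12}\,\bar Q(s,\cdot),\\
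\mathbb E[\chi_2\omega_2\,\delta_{(\hat a,s')}]&=R_{12}\,rQ(s,a)L_2,\\
\mathbb E[\chi_2R^{\hat a};\,s'\in\cdot\,]&=R_{12}\,rQ(s,a)\,Q'(a,\cdot),\\
\mathbb E[\chi_2\omega_2R^{\hat a};\,s'\in\cdot\,]&=R_{12}\,rQ(s,a)\,P'(a,\cdot).
\end{aligned}$$
Here $P'(a,\cdot)=\omega(h,a,\cdot)Q'(a,\cdot)$ is a probability measure. When $s=x$, we also have $\mathbb E[\chi_1\delta_{(\hat a,s')}]=R_{12}L_1L_2$, and $\bar P:=\mathbb E[\chi_1;\,s'\in\cdot\,]$ is a probability measure.

Put $d=\ell\delta_x+v-\phi$ and $k=r\int v(ds)Q(s,a)$. Substituting in (2) shows inductively that $\ell,v,\phi$ exist and obey
$$\begin{aligned}
\ell'&=z(\ell L_1+k)L_2,\\
v'&=(1-z)\ell\,\bar Q(x,\cdot)+v\bar Q-zk\,Q'(a,\cdot)-(1-\zeta)\,d\bar Q,\\
d'&=\zeta\,d\bar Q+z\ell\,[\bar P-\bar Q(x,\cdot)]+zk\,[P'(a,\cdot)-Q'(a,\cdot)].
\end{aligned}\tag{3}$$
The initial value is $(\ell,v,d)=(1,0,0)$, and $d$ always has mass zero.

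Regard $m=(\ell,v)$ as a measure on $\mathcal S\cup\{*\}$, with mass $\ell$ at the extra point $*$. Then $m'=mA(z)-(1-\zeta)d\bar Q$, where $A(z)$ has densities
$$\begin{aligned}
A(*,*)&=zL_1L_2,&A(*,s')&=(1-z)\bar Q(x,s'),\\
A(s,*)&=zrQ(s,a)L_2,&A(s,s')&=\bar Q(s,s')-zrQ(s,a)Q'(a,s').
\end{aligned}$$
With $g_1=L_1-1$ and $g_2=L_2-1$, the total mass $S$ of $m$ satisfies
$$S'-S=z\ell\,g_1+z(\ell L_1+k)\,g_2.\tag{4}$$

From now on, expectations are under $R$. We have $\mathbb E[g_1\mid h]=0$ and $\mathbb E[g_2\mid h,a]=0$.

Let $F_u(z,\zeta)$ be the final value of $S$, and let $F=\int F_u\,\nu(du)$. Then $F$ is a polynomial in $(z,\zeta)$, and it is the $R$-density of the image of $\nu^{\rm pr}$ under the simulator. At $z=\zeta=1$, recursion (3) gives $v\equiv0$ and $\ell=\prod L_1L_2$. Therefore
$$F(1,1)=\frac{d\nu^\pi}{dR},\qquad\mathbb E|F(z,\zeta)|\le\|\nu^{\rm pr}\|\quad\text{for }0\le\zeta\le\tfrac12,\ \ 0\le z\le\tfrac{r\kappa^3}{16}.\tag{5}$$

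### A.4 Moment Bounds at Complex Parameters

Call $m$ *$\tau$-aligned* if its mass $S$ is nonzero and $m=\psi\,\bar m$, where $\bar m$ is a probability measure and the values of $\psi$ have diameter at most $\tau|S|$. In that case $|\psi-S|\le\tau|S|$.

**Lemma 9 (Alignment).** *Let $A^\circ$ be a positive kernel with $A^\circ(s,y)\ge qA^\circ(\tilde s,y)$ for all $s,\tilde s,y$. Let $\tau\le q/4$ and $\eta=q\tau/4$. If $m=\psi\bar m$ is $\tau$-aligned and $|m'-mA^\circ|\le\eta|S|\,\bar mA^\circ$, then $m'$ is $\tau$-aligned.*

*Proof.* Let $w=\bar mA^\circ$ and $\psi'=dm'/dw$. Up to an error $\eta|S|$, the value $\psi'(y)$ is the average of $\psi$ under the probability measure $\bar m(ds)A^\circ(s,y)/w(y)$. This measure dominates $q\bar m$. Hence $\psi'$ has diameter at most $((1-q)\tau+2\eta)|S|$.

The normalized $w$-average of $\psi'$ has modulus at least $(1-\tau-\eta)|S|$. Finally, $(1-q)\tau+2\eta\le\tau(1-\tau-\eta)$. ∎

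Let $\mathsf A_i$ be the linear map (3) in round $i$. It acts on states $\mathbf y=(m,d)$, with $d$ of mass zero and norm $\|m\|+\|d\|$. When $\zeta=1$, the variable $d$ does not affect $m$, and in region (b) below we drop it. Let $\mathcal F_i$ be generated by the first $i$ simulated rounds.

**Lemma 10 (Uniform Moment Bound).** *There are constants $z_0\in(0,r\kappa^3/16]$ and $\epsilon_0>0$ with the following property. Suppose that either*

*(a) $z\in[z_0/2,z_0]$ and $|\zeta|\le1+\kappa/2$, or*

*(b) $\zeta=1$ and $\operatorname{dist}(z,[z_0/2,1])\le\epsilon_0$.*

*Then, for $i\le j$ and every $\mathcal F_i$-measurable state $\mathbf y$,*
$$\mathbb E\big[\|\mathbf y\mathsf A_{i+1}\cdots\mathsf A_j\|^{1/2}\mid\mathcal F_i\big]\le C\|\mathbf y\|^{1/2}.$$

*Proof.* One-round expectations below are conditional on the past.

**A common estimate.** Fix $\sigma\in(0,1/2]$. Let $z^\circ\in(0,1-\sigma]$ and $A^\circ=A(z^\circ)$. From the entries of $A$, there is $q=q(\sigma)>0$, independent of $z^\circ$, such that $A^\circ$ satisfies the hypothesis of Lemma 9 and $A^\circ(\cdot,s')\ge q$ for $s'\in\mathcal S$. Put $\tau=\min(q/4,\eta_0/3)$.

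Suppose that $m=\psi\bar m$ is $\tau$-aligned and $|z/z^\circ-1|\le\tau$. Let $X=y_1g_1+y_2(a)g_2$ be the increment (4) computed from $(\bar m,z^\circ)$, so that $y_1,y_2\ge0$. Then $S'/S=1+X+\xi$, where $\xi$ has the same form as $X$, with coefficients of modulus at most $3\tau y_1$ and $3\tau y_2(a)$.

The $g_1$ and $g_2$ terms are centered and orthogonal, so $\mathbb E|\xi|^2\le9\tau^2\,\mathbb EX^2$. Moreover, $1+X$ is an average of row masses of $A^\circ$, and these lie in $[\kappa^4,\kappa^{-4}]$. Lemma 5 gives
$$\mathbb E|S'|^{1/2}\le|S|^{1/2}.\tag{6}$$

**Case 1: region (a).** Take $\sigma=1/2$ and $z^\circ=z$. Call $(m,d)$ *admissible* if $m$ is $\tau$-aligned and $\|d\|\le16z_0|S|/\kappa$.

The kernel $\bar Q$ contracts measures of mass zero by the factor $1-\kappa$. An admissible state has $\|m\|\le2|S|$, so (3) and (4) give
$$\|d'\|\le(1-\tfrac\kappa2)\|d\|+4z_0|S|\le(1-\tfrac\kappa4)\frac{16z_0|S|}\kappa,\qquad|S'-S|\le2z_0\kappa^{-4}|S|.$$
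For $z_0\le\kappa^5/8$, the bound on $d$ therefore persists.

The error $m'-mA^\circ=-(1-\zeta)d\bar Q$ lives on $\mathcal S$ and has density at most $48z_0\kappa^{-2}|S|$. On $\mathcal S$ we have $\bar mA^\circ\ge q$. Fix $z_0$ small enough that Lemma 9 applies. Admissibility then persists, and (6) proves the claim for admissible states.

Every state is a combination of at most six admissible states of bounded norm, with coefficients at most $C\|\mathbf y\|$. Indeed, split $m$ into multiples of four probability measures, and write $(0,d)$ as a multiple of $(\delta_*,\tilde d)-(\delta_*,0)$ with $\|\tilde d\|=16z_0/\kappa$. This proves the claim in region (a).

**Case 2: $\zeta=1$ and $|z-1|\le2\sigma$, for a small $\sigma$.** Alignment can fail here, so we use a Lyapunov function. Until $\sigma$ is fixed, constants do not depend on it.

Let $B$ be $A(z)$ with $L_1$ and $L_2$ replaced by $1$. Its rows have mass one, and $m'=mB+\Delta\delta_*$, where $\Delta=S'-S$.

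At $z=1$, $B$ is a Markov kernel with $B(\cdot,*)\ge r\kappa$. Moving $z$ changes it by at most $4\sigma$ in norm. So for $\sigma\le r\kappa/8$, it contracts measures of mass zero by the factor $\varrho=1-r\kappa/2$.

Let $n$ start at $\delta_*$ and evolve by $n'=nB$. Since $\|\delta_*B-\delta_*\|\le4\sigma$, we always have $\|n-\delta_*\|\le\eta:=8\sigma/(r\kappa)$. Put $D=\|m-Sn\|/\eta$. The identity $m'-S'n'=(m-Sn)B+\Delta(\delta_*-n')$ and the triangle inequality give
$$D'\le\varrho D+|\Delta|,\qquad\|m-S\delta_*\|\le\eta(|S|+D).\tag{7}$$

Let $g=L_1L_2-1$ and $\iota=\mathbb Eg^2\le C$. Since $g=g_1+L_1g_2$, we have $\mathbb Eg_2^2\le\kappa^{-4}\iota$. By (4), $\Delta=Sg+\xi$ with $\xi=(z\ell-S)g+zkg_2$. By (7),
$$\mathbb E\xi=0,\qquad\mathbb E|\xi|^2\le C\eta^2(|S|+D)^2\iota.\tag{8}$$

Let $H=(|S|^2+D^2)^{1/2}$. We have $\mathbb E|S'|^2=|S|^2+\mathbb E|\Delta|^2$ and $D'^2\le\varrho D^2+|\Delta|^2/(1-\varrho)$. For small $\eta$, (8) then gives $\mathbb EH'^2\le H^2-cD^2+C|S|^2\iota$. Assume $H>0$, as otherwise $m=0$. Concavity yields
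$$\mathbb EH'^{1/2}\le H^{1/2}+H^{-3/2}\big(C_1|S|^2\iota-c_1D^2\big).\tag{9}$$

Fix $\Theta\ge1$ such that $C_1\iota\le c_1\Theta^2/2$ always holds. We claim that, for small $\sigma$,
$$\Psi=|S|^{1/2}+(c_0/C_1)H^{1/2}$$
is a supermartingale.

- Suppose $D\le\Theta|S|$. For small $\eta$, (8) and Lemma 5 give $\mathbb E|S'|^{1/2}\le|S|^{1/2}(1-c_0\iota)$. By (9), the second term of $\Psi$ grows by at most $c_0|S|^{1/2}\iota$.
- Suppose $D>\Theta|S|$. By (9), $\mathbb EH'^{1/2}\le H^{1/2}-c_1D^{1/2}/6$. Since $S'=SL_1L_2+\xi$, we have $\mathbb E|S'|^{1/2}\le|S|^{1/2}+C(\eta D)^{1/2}$. For small $\eta$, the decrease dominates.

Fix such a $\sigma$. Then $\Psi$ is comparable to $\|m\|^{1/2}$, which proves this case.

**Case 3: $\zeta=1$ and $|z-z^\circ|\le\epsilon_0$, with $z^\circ\in[z_0/2,1-\sigma]$.** Use the $\sigma$ from Case 2. Entrywise, $|A(z)-A^\circ|\le C\epsilon_0A^\circ$. For small $\epsilon_0\le\sigma$, Lemma 9 preserves alignment and (6) applies. Split a general $m$ into multiples of four probability measures.

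Cases 2 and 3 cover region (b). ∎

### A.5 Proof of Theorem 1

We first show that, in both regions of Lemma 10,
$$\mathbb E|F(z,\zeta)|^{1/2}\le C\Sigma.\tag{10}$$
For finitely many types, with singleton cells, this is immediate. General cells require a perturbation argument.

Write $\mathsf A_i=\mathsf A_i^0+\mathsf A_i^1$, where $\mathsf A_i^0$ is the map at $z=0$. Products of the $\mathsf A_i^0$ are uniformly bounded, because $|\zeta|(1-\kappa)\le1-\kappa/2$. By (3), $\mathbf y\mathsf A_i^1=\ell\,\mathbf w_{i,1}+k\,\mathbf w_{i,2}$ for two bounded $\mathcal F_i$-measurable states $\mathbf w_{i,1},\mathbf w_{i,2}$.

Expanding according to the first factor $\mathsf A^1$ gives
$$\|\mathsf A_{i+1}\cdots\mathsf A_j\|\le C+C\sum_{l=i+1}^j\sum_{o=1}^2\|\mathbf w_{l,o}\mathsf A_{l+1}\cdots\mathsf A_j\|.$$
By Lemma 10, the square root of the right side has conditional expectation at most $CT$ given $\mathcal F_i$.

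For a type $u$ in a given cell, each map $\mathsf A_i$ differs from that of the cell's representative by at most $CT^{-4}$. Expand $F_u$ according to the set $E$ of rounds in which this difference is used. Bound the initial stretch by Lemma 10, and each later stretch by the operator bound above. Successive conditioning shows that $\sup_u|F_u|^{1/2}$ over the cell is dominated by a variable with expectation at most
$$C\sum_{E\subset\{1,\dots,N\}}(CT^{-2}\cdot CT)^{|E|}\le C(1+C/T)^N\le C.$$
Summing over cells proves (10).

For each $z\in[z_0/2,z_0]$, apply Lemma 6 in the variable $\zeta$. Take $I=[0,1/2]$, the disc of radius $1+\kappa/2$, and target point $1$. By (5) and (10),
$$\mathbb E|F(z,1)|^{1/2}\le C\Sigma\big(\|\nu^{\rm pr}\|/\Sigma^2\big)^{\vartheta_1/2}.$$
Apply Lemma 6 again, now in $z$. Take $I=[z_0/2,z_0]$, the $\epsilon_0$-neighborhood of $[z_0/2,1]$, and target point $1$. This gives
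$$\mathbb E\Big|\frac{d\nu^\pi}{dR}\Big|^{1/2}\le C\Sigma\big(\|\nu^{\rm pr}\|/\Sigma^2\big)^{\vartheta_1\vartheta_2/2}.$$

The reference type was arbitrary. Within a cell, $P_u^\pi\le(1+CT^{-4})^{2N}P_{u_j}^\pi$. Lemmas 7 and 8 now give
$$\|\nu^\pi\|/\Sigma^2\le C\big(\|\nu^e\|/\Sigma^2\big)^{\theta},\qquad\theta=\vartheta_0\vartheta_1\vartheta_2/4.$$
No constant depends on $\pi$, and $1\le\Sigma^2\le9K$. ∎

### A.6 Proof of Corollary 2

The first step is the standard bracketing argument (Wong and Shen, 1995). Let $P$ and $\hat P$ be the true and fitted observational densities. For each bracket put $\bar P=\bar G\prod_te_t$.

By Markov's inequality and a union bound, with probability at least $1-\alpha$ every bracket satisfies
$$\tfrac12\sum_i\log(\bar P/P)(\mathcal D_i)\le n\log\int\sqrt{\bar PP}+\log(J/\alpha).$$
For a bracket above $\hat P$, the left side is at least $-n\Delta/2$. Hence
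$$\int(\sqrt{\bar P}-\sqrt P)^2\le\Delta+\frac{1+2\log(J/\alpha)}n,\qquad\int(\sqrt{\bar P}-\sqrt{\hat P})^2\le\int(\bar P-\hat P)\le\frac1n.$$
It follows that $\mathrm{TV}(P,\hat P)^2\le\int(\sqrt P-\sqrt{\hat P})^2\le2\Delta+(4+4\log(J/\alpha))/n$. Theorem 1 gives the main bound, and part 1 follows directly.

For part 2, follow $\pi$ until period $t-1$ and then give treatment $w$. Let $Q,\hat Q$ be the two densities of $\mathbf H_t$. Let $y,\hat y$ be the two conditional means of $Y_t-\frac12$. Then
$$\int Q|y-\hat y|\le\int|Qy-\hat Q\hat y|+\tfrac12\int|Q-\hat Q|\le2\varepsilon_n.$$
Sum over the two treatments. ∎

### A.7 Proof of Theorem 3

Notation is local to this subsection. Let $m=2^\ell$, $N=m^{13}$, $B=3m$ and $|\mathcal W|=2^{30}$. Responses are signs, and $\rho$ is uniform.

Every type has $f_t=1+b_t(Y_{t-1},W_t)Y_t$ with $|b_t|\le1/2$. Let $\mathbb E_0$ refer to the model with independent fair responses. Under any assignment rule, a type has likelihood ratio $\prod_tf_t$ against this model.

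There are $N$ rounds, each consisting of $m$ windows of $\ell$ periods. The windows are numbered $j=0,\dots,m-1$, backward from the end of the round. Let $y_k$ be the last response in round $k$.

**Step 1: A code.** A Hamming ball of radius $\ell/2$ in $\mathcal W^\ell$ has at most $2^\ell|\mathcal W|^{\ell/2}$ points. Greedy selection therefore gives at least $m^{14}\ge2N+1$ words at pairwise distance greater than $\ell/2$.

Label $2N+1$ of them by the multiples of $1/N$ in $[-1,1]$, giving label $0$ to a constant word. Let $\operatorname{val}(w)$ be the label of a codeword nearest to $w$. Decoding is correct when at most $\ell/4$ symbols are changed.

**Step 2: The models.** Let $w_{k,j}$ be the treatments in window $j$ of round $k$. Define polynomials in $x$ by $P_0=1$ and
$$\hat P_k(x)=\sum_{j<m}B^j\operatorname{val}(w_{k,j})\,x^j,\qquad P_k=P_{k-1}+xy_k\,(P_{k-1}-\hat P_k).\tag{11}$$
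For $0\le i\le m$, put $x_i=im^{-6}$ and $a_i=(-1)^i\binom mi2^{-m}$. Set $F=\sum_ia_iP_N(x_i)$. This finite difference annihilates all terms of degree below $m$.

We claim that $F$ is a signed combination of likelihood ratios of types. Unrolling (11) gives
$$P_N(x)=\prod_k(1+xy_k)-\sum_kxy_k\hat P_k(x)\prod_{k'>k}(1+xy_{k'}).\tag{12}$$
The first product, at $x=x_i$, is the likelihood ratio of a type.

For the other terms, fix $k$, $j$ and a word $w$. Consider the last $n=(j+1)\ell$ periods of round $k$. Define $c_t$ on these periods as follows:

- After window $j$, let $c_t=Y_{t-1}$.
- Inside window $j$, let $c_t$ be $Y_{t-1}$ times the indicator that $W_t$ matches the corresponding symbol of $w$.
- In the first of the $n$ periods, omit the factor $Y_{t-1}$.

The product $\prod_tc_tY_t$ telescopes to $y_k\mathbf 1\{w_{k,j}=w\}$. It is the coefficient of $s^n$ in $\prod_t(1+s\,c_tY_t)$.

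This coefficient is a linear combination of the values at the $n+1$ Chebyshev extrema of $[-\frac12,\frac12]$. The weights alternate in sign, so their absolute sum is the leading coefficient of the rescaled Chebyshev polynomial, namely $2^{2n-1}\le m^{2(j+1)}$. Each such value, multiplied by $\prod_{k'>k}(1+x_iy_{k'})$, is the likelihood ratio of a type.

We have $x_i^{j+1}B^jm^{2(j+1)}\le1$, and there are $Nm|\mathcal W|^\ell=m^{44}$ triples $(k,j,w)$. So $F$ is a combination of at most $m^{47}$ types, whose coefficients have absolute sum $Z\in[1,2m^{44}]$.

Let $\pi$ be the constant regime that spells the codeword with label $0$. Under $\pi$ we have $\hat P_k=0$, so $\mathbb E_0F=\sum_ia_i=0$. Thus the coefficients sum to zero. Normalizing their positive and negative parts defines $M$ and $M'$. Under any assignment rule, the distance between these models is $\mathbb E_0|F|/Z$.

**Step 3: The regime separates the models.** Under $\pi$, we have $F=\sum_ia_i\prod_k(1+x_iy_k)$. Under the $i$th product, the average of the $y_k$ identifies $i$ with error probability at most $2e^{-m/8}\le1/4$, by Hoeffding's inequality. Testing against $(-1)^{\hat\imath}$, where $\hat\imath$ is the estimate, gives $\mathbb E_0|F|\ge1/2$. The distance is at least $1/(2Z)\ge m^{-45}$.

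**Step 4: The assignment rule hides the difference.** At the start of round $k$, the coefficients $p_{k-1,j}$ of $P_{k-1}$ are functions of the history. In window $j$, the rule intends to spell the codeword whose label is nearest to $p_{k-1,j}/B^j$. Independently in each period, with probability $2^{-64}$, it uses a uniform treatment instead. Thus $e_t\ge\delta:=2^{-94}$.

Call a window *bad* if more than $\ell/4$ of its symbols are randomized. This has probability at most $2^\ell2^{-16\ell}=m^{-15}$. Let $\mathcal G$ be the event that fewer than $m$ of the $m^{14}$ windows are bad. In every model, $\mathbb P(\mathcal G^c)\le m^{-m}$.

On $\mathcal G$, we have $|p_{k,j}|\le B^j$ for all $k$ and all $j\le m$. This holds for $j=0$, since $p_{k,0}=1$. If it holds for $j$, then (11) gives
$$|p_{k,j+1}|\le\sum_{k'\le k}\big|p_{k'-1,j}-B^j\operatorname{val}(w_{k',j})\big|\le B^j\Big(N\cdot\frac1N+2m\Big)\le B^{j+1}.$$

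By (11), the part of $P_N$ of degree at least $m$ equals
$$\sum_kx^my_k\big(p_{k-1,m-1}-B^{m-1}\operatorname{val}(w_{k,m-1})\big)\prod_{k'>k}(1+xy_{k'}).$$
At $x=x_i$, the products are positive and have mean one. Therefore
$$\mathbb E_0[\,|F|;\mathcal G\,]\le2N\,m^{-5m}B^{m-1}\le m^{-m}.$$
The event $\mathcal G^c$ contributes at most $\mathbb P(\mathcal G^c)$ to $\mathbb E_0|F|/Z$. The observational distance is thus at most $2m^{-m}$. ∎

### A.8 Proof of Proposition 4

**Part 1.** Let $d=\delta^{p+1}$, $m\ge2$ and $h=(dm)^{-1/2}$. Take $N$ groups of $p+1$ periods, with independent Bernoulli($\delta$) treatments. Responses are fair signs, with one exception: the last response of a fully treated group has mean $ih/\sqrt N$ under type $i\in\{0,\dots,m\}$.

Let $a_i=(-1)^i\binom mi2^{-m}$. The two models put weight $2|a_i|$ on the even and on the odd types, respectively.

As $N\to\infty$, the likelihood ratios against fair responses are bounded in $L^2$. By the central limit theorem, they converge jointly in law to those of $\mathcal N(ih\sqrt d,1)$ against $\mathcal N(0,1)$. With $\varphi$ the standard normal density, the observational distance therefore tends to
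$$\Big\|\sum_ia_i\varphi(\cdot-ih\sqrt d)\Big\|_1\le\big(h\sqrt d/2\big)^m\|\varphi^{(m)}\|_1\le\big(h\sqrt d/2\big)^m\sqrt{m!}\le2^{-m}.$$

Under constant treatment, the distance tends to $\|\sum_ia_i\varphi(\cdot-ih)\|_1$. Testing against the cosine of period $2h$ shows that this exceeds $e^{-5/h^2}=e^{-5dm}$.

For large $N$, the two distances are thus at most $2^{1-m}$ and at least $e^{-5dm}$. A valid exponent must satisfy $e^{-5dm}\le Cm\,2^{\theta(1-m)}$ for all $m$. Hence $\theta\le5d/\log2<8d$.

**Part 2.** In the same example, take $\delta=1/2$ and $K=m=1/d=2^{p+1}$. For large $N$, all densities are within $2^{-p}$ of $1$, and lags beyond $p$ have no effect. So the fading-memory condition holds for every $p$.

**Part 3.** Let $U$ be uniform on the strings of $\lceil e^{n/10}\rceil$ signs with product $+1$ in one model, and with product $-1$ in the other. Devote $n$ periods to each sign $U_k$. In those periods the response has mean $U_k/2$ if treated, and mean $0$ otherwise.

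Under constant treatment, majority voting recovers each sign with error at most $e^{-n/8}$, so the distance tends to $1$. Under Bernoulli($1/20$) assignment, with probability tending to $1$ some sign is never treated. On that event the two laws coincide.

Finally, drop the lower bound on the densities and use a single type. For $t<T$, let $Y_t$ record whether all treatments so far equal $1$. Let the two models give opposite final responses when all $T$ treatments equal $1$, and agree otherwise. The distances are $\delta^T$ under Bernoulli($\delta$) assignment and $1$ under constant treatment. ∎
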